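\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\PM}{\boldsymbol P_{\!M}}
\newcommand{\B}{\boldsymbol B_\sigma}
\newcommand{\eps}{\varepsilon}
\newcommand{\rem}{\medskip\noindent{\sc Remark: }}

\begin{document}

\title{\bf Dimension-free condition numbers for scattered data approximation by tensor-product cosine polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The stability of a least squares fit to scattered data is governed by the condition number of the normal matrix. For univariate cosine polynomials of degree $M$, Voronoi weights and maximal gap $\delta<1/M$, Grishin and Strohmer bounded this number by $(1+\delta M)^2/(1-\delta M)^2$. In several variables the known dimension-free bounds need much denser data. We remove this restriction for tensor-product cosine polynomials on $[0,1]^d$ with Voronoi weights. Let $|M|$ be the Euclidean norm of the vector of degrees, and let $\delta$ be twice the Euclidean covering radius of the sampling set. Whenever $\theta=\delta|M|<1$, we bound the condition number by an explicit function of $\theta$ alone. The threshold $1$ is sharp in every dimension; the previous dimension-free threshold was $(2\log 2)/\pi\approx0.44$. Our bound is large, and we do not claim that its growth as $\theta\to1$ is optimal. For $\theta\le0.58$ we give a second dimension-free bound of the form $1+O(\theta^2)$, and for $d=1$ we improve the bound of Grishin and Strohmer for all $\theta<1$. The main estimate also holds for functions in $L^2(\R^d)$ with spectrum in a box.
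\end{abstract}

\section{Introduction}

Many measurements are taken at irregular locations and have to be turned into a smooth function. Grishin and Strohmer~\cite{GS} proposed to do this by a weighted least squares fit with cosine polynomials. The normal matrix $A$ of this problem has a Toeplitz+Hankel structure, which makes each step of the conjugate gradient method cheap. The number of steps and the sensitivity to noise are controlled by the condition number $\kappa(A)$.

In one variable, Theorem~2.1 of~\cite{GS}, which adapts an argument of Gr\"ochenig~\cite{G92,G93}, states that
\begin{equation}\label{old}
\kappa(A)\le\frac{(1+\theta)^2}{(1-\theta)^2}\qquad\text{if }\theta=\delta M<1 .
\end{equation}
Here $M$ is the degree, $\delta$ is the maximal gap, and each sample is weighted by the length of its Voronoi cell. For bandlimited functions on the line, the constants behind~\eqref{old} were recently refined by Gagnaire~\cite{Ga}.

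Less is known in $d$ variables. Let $M$ now be the vector of coordinate degrees, let $\delta$ be twice the covering radius, and put $\theta=\delta|M|$. It is pointed out in~\cite[Section~4]{GS} that the estimates obtainable from~\cite{G92} lose their sharpness and deteriorate with $d$. The best dimension-free estimate that we know of is due to Adcock, Gataric and Hansen~\cite[Theorem~1.2]{AGH}. It is stated for bandlimited functions, and in our setting its proof gives
\begin{equation}\label{agh}
\kappa(A)\le\Big(\frac{e^{\pi\theta/2}}{2-e^{\pi\theta/2}}\Big)^2
\qquad\text{if }\theta<\frac{2\log2}{\pi}=0.441\ldots
\end{equation}
In the supremum norm, Beurling's sampling theorem covers all $\theta<1$ with a dimension-free constant~\cite{Be,OU}. In $L^2$ it yields weighted frame bounds in each fixed dimension~\cite[Theorem~1.1]{AGH}, but that result does not control them as $d$ grows.

This leaves several questions. Does the condition $\theta<1$ control $\kappa(A)$ uniformly in the dimension? Is the threshold $1$ the right one for every $d$? Does $\kappa(A)-1$ really decay only linearly in $\theta$, as~\eqref{old} and~\eqref{agh} suggest? For tensor-product cosine polynomials and Voronoi weights we show that the first two answers are yes, and that the decay is at least quadratic.

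Section~\ref{s:two} contains the main theorem. Its principal part rests on an inequality for bandlimited functions, which we prove in Section~\ref{s:three}. In Section~\ref{s:four} we pass to the $\ell^q$-norms with $q\ge2$ and to weighted Fourier frames for a box. Section~\ref{s:five} gives an example which shows that the threshold is sharp.

\medskip

Our proof combines three classical ideas. From the proof of Beurling's theorem by Olevskii and Ulanovskii~\cite{OU} we take the comparison with a cosine along lines through a maximum point, which goes back to Duffin and Schaeffer~\cite{DS}. A single maximum point is of no use in $L^2$, so we produce many by touching $\log|f|$ with paraboloids. We measure the set of these points by the Alexandrov--Bakelman--Pucci method, in the form used by Cabr\'e~\cite{Ca} and Savin~\cite{Sa}. The derivatives of $f$ at these points are controlled by the interpolation formula of M.~Riesz, cf.~\cite[Chapter~11]{Bo}.

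\section{Nonuniform sampling, cosine polynomials, and condition numbers}\label{s:two}

Let $Q=[0,1]^d$ and let $M=(M_1,\dots,M_d)$ be a vector of positive integers. We write $|\cdot|$ for the Euclidean norm and $x^{(l)}$ for the coordinates of a point $x$. The space $\PM$ is the real span of
\[
\phi_k(x)=\prod_{l=1}^d\gamma_{k_l}\cos(\pi k_lx^{(l)}),\qquad 0\le k_l\le M_l,
\]
where $\gamma_0=1$ and $\gamma_n=\sqrt2$ for $n\ge1$. These functions are orthonormal in $L^2(Q)$.

Given distinct points $x_1,\dots,x_r\in Q$, data $b_j$ and weights $w_j\ge0$, we minimize $\sum_jw_j|p(x_j)-b_j|^2$ over $p\in\PM$. The normal matrix is $A=V^TV$, where $V_{j,k}=\sqrt{w_j}\,\phi_k(x_j)$. For $p=\sum_kc_k\phi_k$ we have
\begin{equation}\label{form}
\langle Ac,c\rangle=\sum_{j=1}^rw_jp(x_j)^2,\qquad |c|^2=\int_Qp^2 .
\end{equation}
For $d=1$, $A$ is twice the matrix of~\cite{GS}. For $d=2$ the basis of~\cite{GS} is scaled differently, which changes $\kappa(A)$ by a factor of at most $2$.

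We call the weights \emph{$\delta$-admissible} if $w_j=\operatorname{vol}(U_j)$ for a measurable partition $U_1,\dots,U_r$ of $Q$ such that
\begin{equation}\label{adm}
|x-x_j|\le\delta/2\qquad\text{for all }x\in U_j .
\end{equation}
The \emph{Voronoi weights} arise by assigning each $x\in Q$ to a nearest sampling point. They are admissible for
\begin{equation}\label{gap}
\delta=2\max_{x\in Q}\min_j|x-x_j| .
\end{equation}
For $d=1$ we order the points and set $x_0=-x_1$, $x_{r+1}=2-x_r$. Then~\eqref{gap} is the largest of the gaps $x_{j+1}-x_j$, $0\le j\le r$, and the Voronoi weights are $w_j=(x_{j+1}-x_{j-1})/2$, as in~\cite{GS}.

\begin{theorem}\label{th:main}
Let the weights be the Voronoi weights, let $\delta$ be as in~\eqref{gap}, and set $\theta=\delta|M|$ and $t=\pi\theta/2$.

\noindent(i) If $\theta<1$, then $A$ is invertible and
\begin{equation}\label{main}
\kappa(A)\le\frac{4e^{3\pi\theta}}{(1-\theta)^4}\Big(1+\frac{6}{d(1-\theta)^2}\Big)^d
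\le\frac{4e^{3\pi\theta}}{(1-\theta)^4}\exp\frac{6}{(1-\theta)^2}.
\end{equation}
The same holds for any $\delta<1/|M|$ and any $\delta$-admissible weights.

\noindent(ii) If $\theta\le0.58$, then
\begin{equation}\label{second}
\kappa(A)\le\Big(\frac{e^t-t+t^2}{2-e^t+t-t^2/2}\Big)^2=1+5t^2+O(t^3).
\end{equation}

\noindent(iii) If $d=1$ and $\theta<1$, then the eigenvalues of $A$ lie in $[(1-\theta^2)^2,\,1+t^2]$, so that
\begin{equation}\label{oned}
\kappa(A)\le\frac{1+\pi^2\theta^2/4}{(1-\theta^2)^2}.
\end{equation}
\end{theorem}

We need some notation for the proof. Let $X$ be $\R^d$ or a rectangular torus; functions on a torus are regarded as periodic functions on $\R^d$. For $\sigma\in(0,\infty)^d$ let $\B(X)$ be the space of real functions in $L^2(X)$ whose Fourier expansion involves only exponentials $e^{i\xi\cdot x}$ with $|\xi_l|\le\sigma_l$ for all $l$. This space is closed under differentiation. Its elements extend to entire functions which are bounded on every set $|\operatorname{Im}z|\le H$. Put
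\[
|\nabla^nf|^2=\sum_{l_1,\dots,l_n=1}^d(\partial_{l_1}\cdots\partial_{l_n}f)^2 .
\]
For $f\in\B(X)$ and $h\in\mathbb C^d$, the Cauchy--Schwarz inequality and Parseval's identity give
\begin{equation}\label{basic}
|(h\cdot\nabla)^nf|\le|h|^n|\nabla^nf|,\quad
\big\||\nabla^nf|\big\|_2\le|\sigma|^n\|f\|_2,\quad
\|\Delta f\|_2\le|\sigma|^2\|f\|_2 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Let $\sigma=\pi M$ and $\rho=\delta/2$, so that $\rho|\sigma|=t$. Every $p\in\PM$ belongs to $\B(X)$ with $X=\R^d/(2\Z)^d$ and is even in each variable. For a function that is even in each variable, the integral over $X$ is $2^d$ times the integral over $Q$. In particular,~\eqref{basic} holds for $p$ with norms taken over $Q$. Define $h(x)=x_j-x$ for $x\in U_j$, and $Sp(x)=p(x+h(x))$. Then $|h|\le\rho$ and $\langle Ac,c\rangle=\int_Q(Sp)^2$.

(i) The value $Sp(x)^2$ lies between the minimum and the maximum of $p^2$ on the ball of radius $\rho$ about $x$. Both of these are even in each coordinate of $x$. By Theorem~\ref{th:key} below and~\eqref{form}, the eigenvalues of $A$ therefore lie in $[a_d(\theta),e^{\pi\theta}]$, with $a_d(\theta)$ as in~\eqref{ad}. This gives~\eqref{main}. Only~\eqref{adm} was used.

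(ii) We refine the Taylor argument of~\cite{G92,AGH} by showing that the linear term nearly averages out. Norms are taken over $Q$, and $\|p\|_2=1$. By~\eqref{basic},
\[
Sp=p+h\cdot\nabla p+R,\qquad \|h\cdot\nabla p\|_2\le t,\qquad\|R\|_2\le e^t-1-t .
\]
The Lipschitz function $\psi(x)=\frac12\min_j|x-x_j|^2-\rho^2/4$ satisfies $|\psi|\le\rho^2/4$. For the Voronoi partition we have $\nabla\psi=-h$ almost everywhere. The normal derivative of $p$ vanishes on $\partial Q$, so integration by parts gives
\[
\langle p,h\cdot\nabla p\rangle=-\int_Q\nabla\psi\cdot p\nabla p
=\int_Q\psi\,\big(|\nabla p|^2+p\Delta p\big).
\]
Hence $|\langle p,h\cdot\nabla p\rangle|\le(\rho^2/4)\cdot2|\sigma|^2=t^2/2$. It follows that
\begin{gather*}
\|Sp\|_2\ge\langle p,Sp\rangle\ge2-e^t+t-t^2/2,\\
\|Sp\|_2\le\sqrt{1+2t^2}+e^t-1-t\le e^t-t+t^2 .
\end{gather*}
The lower bound decreases in $t$ and exceeds $0.009$ at $t=0.29\pi$. This proves~\eqref{second}.

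(iii) We work on the circle $X=\R/2\Z$. The points $\pm x_j$ cut it into arcs $[a,b]$ of length at most $\delta$, and
\[
2\sum_jw_jp(x_j)^2=\sum_{[a,b]}\frac{b-a}2\big(p(a)^2+p(b)^2\big)=:\Sigma .
\]
As in the piecewise linear method of~\cite{FG}, let $\tilde p$ be the linear interpolant of $p$ on each arc. Convexity of the square gives $\|\tilde p\|_2^2\le\Sigma$. If a smooth function $g$ vanishes at $a$ and $b$, its sine expansion shows that $\|g\|_{L^2(a,b)}\le\pi^{-2}(b-a)^2\|g''\|_{L^2(a,b)}$. Taking $g=p-\tilde p$ on each arc we get
\[
\|p-\tilde p\|_2\le(\delta/\pi)^2\|p''\|_2\le\theta^2\|p\|_2 .
\]
Thus $\Sigma\ge(1-\theta^2)^2\|p\|_2^2$.

For the upper bound let $K(x)=\frac12(x-a)(b-x)$ on $[a,b]$, so that $0\le K\le\delta^2/8$. We use the error formula of the trapezoidal rule and $\int_X(p^2)''=0$:
\[
\Sigma-\|p\|_2^2=\int_X\Big(K-\frac{\delta^2}{16}\Big)(p^2)''
\le\frac{\delta^2}{8}\big(\|p'\|_2^2+\|p\|_2\|p''\|_2\big)\le t^2\|p\|_2^2 .
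\]
Since $\|p\|_2^2=2|c|^2$ on the circle, the claim follows.
\end{proof}

\rem The bound~\eqref{second} is smaller than~\eqref{agh} wherever the latter applies. At $\theta=0.4$ the two values are about $8.7$ and $223$. For $d=1$, both eigenvalue bounds in (iii) are better than the bounds $(1\mp\theta)^2$ behind~\eqref{old}, for every $0<\theta<1$. They are also better than the constants of~\cite[Corollary~3.9]{Ga}, which with $\beta=\pi/\sqrt{12}$ can be written as
\[
\frac{(1-\theta^2)^2}{\big(\sqrt{1-(1-\beta^2)\theta^2}+\beta\theta\big)^2}
\qquad\text{and}\qquad(1+\beta\theta)^2 .
\]

\rem The constant in~\eqref{main} is too large for practical error estimates; its point is uniformity. For $\theta<1$ it bounds the number of conjugate gradient steps needed for a given relative accuracy independently of $d$, $M$ and $r$. The number of unknowns still grows exponentially with $d$.

\section{A dimension-free inequality for bandlimited functions}\label{s:three}

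We now show that a function with spectrum in a box keeps a fixed share of its energy when each value of $f^2$ is replaced by the smallest value in a ball of subcritical radius.

\begin{theorem}\label{th:key}
Let $f\in\B(X)$ and $\rho|\sigma|=\pi\theta/2$, where $0<\theta<1$. Then
\begin{equation}\label{key}
a_d(\theta)\|f\|_2^2\le\int_X\min_{|h|\le\rho}f(y+h)^2\,dy
\le\int_X\max_{|h|\le\rho}f(y+h)^2\,dy\le e^{\pi\theta}\|f\|_2^2,
\end{equation}
where
\begin{equation}\label{ad}
a_d(\theta)=\frac14e^{-2\pi\theta}(1-\theta)^4\Big(1+\frac6{d(1-\theta)^2}\Big)^{-d}.
\end{equation}
\end{theorem}

The upper bound is essentially that of~\cite{AGH}. For the lower bound we need two lemmas. Fix $s>0$. For a bounded continuous function $g$ on $X$ define
\begin{equation}\label{star}
g^*(x)=\max_{y\in\R^d}|g(y)|\,e^{-|y-x|^2/(2s)} .
\end{equation}
Then $g^*$ is a continuous function on $X$ and $g^*\ge|g|$. The map $g\mapsto g^*$ is sublinear and commutes with translations. The first lemma is a Bernstein inequality for the norm $\|g^*\|_2$.

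\begin{lemma}\label{l:bern}
Let $|\sigma|=1$ and $f\in\B(X)$. Then $f^*\in L^2(X)$, and
\[
\big\||\nabla^nf|^*\big\|_2\le\|f^*\|_2\quad(n\ge0),\qquad\|(\Delta f)^*\|_2\le\|f^*\|_2 .
\]
\end{lemma}

\begin{proof}
Taylor's formula and the Cauchy--Schwarz inequality give
\[
f(x+h)^2\le e^{|h|^2/s}\sum_{n\ge0}\frac{s^n}{n!}|\nabla^nf(x)|^2 .
\]
Hence $\|f^*\|_2^2\le e^s\|f\|_2^2$ by~\eqref{basic}.

For $|\xi|\le\sigma_l$ the Fourier series of the triangle wave reads
\[
i\xi=\sum_{k\in\Z}\alpha_ke^{i\tau_k\xi},\qquad
\alpha_k=\frac{4\sigma_l(-1)^k}{\pi^2(2k+1)^2},\qquad\tau_k=\frac{(2k+1)\pi}{2\sigma_l},
\]
and $\sum_k|\alpha_k|=\sigma_l$. For $g\in\B(X)$ this yields Riesz's formula $\partial_lg=\sum_k\alpha_kg(\cdot+\tau_k\mathbf e_l)$, where $\mathbf e_l$ is the $l$-th unit vector. Therefore $(\partial_lg)^*\le\sum_k|\alpha_k|\,g^*(\cdot+\tau_k\mathbf e_l)$, and so
\[
\|(\partial_lg)^*\|_2\le\sigma_l\|g^*\|_2 .
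\]
We iterate this. Since the maximum of a sum is at most the sum of the maxima,
\[
\big\||\nabla^nf|^*\big\|_2^2\le\sum_{l_1,\dots,l_n}\|(\partial_{l_1}\cdots\partial_{l_n}f)^*\|_2^2
\le\sum_{l_1,\dots,l_n}\sigma_{l_1}^2\cdots\sigma_{l_n}^2\|f^*\|_2^2=\|f^*\|_2^2 .
\]
Likewise $\|(\Delta f)^*\|_2\le\sum_l\|(\partial_l^2f)^*\|_2\le\sum_l\sigma_l^2\|f^*\|_2=\|f^*\|_2$.
\end{proof}

The second lemma carries out the zero counting argument of~\cite{DS} in a strip.

\begin{lemma}\label{l:strip}
Let $\omega,H>0$, and let $G$ be entire and real on $\R$. Assume that $G(0)=1$, that
\[
|G(\tau)|\le1,\qquad|G(\tau\pm iH)|\le\sinh(\omega H)\qquad(\tau\in\R),
\]
and that $G(z)\to0$ as $z\to\infty$ in the strip $|\operatorname{Im}z|\le H$. Then $G(\tau)\ge\cos(\omega\tau)$ for $0\le\tau<\pi/\omega$.
\end{lemma}

\begin{proof}
Suppose that $G(\tau_0)<\cos(\omega\tau_0)$ for some $\tau_0\in(0,\pi/\omega)$. Choose first a small $\alpha>0$ and then $\lambda\in(0,1)$ close to $1$, such that
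\[
\tau_0+\alpha<\pi/\omega,\qquad\cos(\omega\alpha)<\lambda,\qquad\lambda G(\tau_0)<\cos(\omega(\tau_0+\alpha)).
\]
Let $D(z)=\cos(\omega(z+\alpha))-\lambda G(z)$ and $z_k=k\pi/\omega-\alpha$. Then $D(z_k)$ has the sign $(-1)^k$. Moreover $z_0<0<\tau_0<z_1$ and $D(0)<0<D(\tau_0)$, so $D$ has at least three zeros in $(z_0,z_1)$. Thus it has at least $2N+2$ zeros in $(z_{-N},z_N)$ for every $N\ge1$.

Consider the rectangle $z_{-N}\le\operatorname{Re}z\le z_N$, $|\operatorname{Im}z|\le H$. The modulus of $\cos(\omega(z+\alpha))$ is at least $\sinh(\omega H)$ on the horizontal sides and at least $1$ on the vertical sides. For large $N$ it therefore exceeds $|\lambda G|$ on the whole boundary. By Rouch\'e's theorem $D$ has exactly $2N$ zeros in the rectangle, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:key}]
After a dilation we may assume that $|\sigma|=1$ and $\rho=\pi\theta/2$. The upper bound follows from $|f(y+h)|\le\sum_n\rho^n|\nabla^nf(y)|/n!$ and~\eqref{basic}.

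For the lower bound let $f\not\equiv0$ and set
\[
\eps=1-\theta,\qquad s=3/\eps^2,\qquad H=3/\eps,\qquad\omega=1+\eps .
\]
Then $H^2/(2s)=3/2$ and $\omega H=H+3$. Since $e^{3/2}(1-e^{-6})>4$, we have
\begin{equation}\label{par}
2e^{H+H^2/(2s)}\le\sinh(\omega H).
\end{equation}
Also $\omega\rho=\frac\pi2(1-\eps^2)$, and hence $\cos(\omega\rho)\ge\eps^2$.

\medskip\noindent{\bf Step 1: A set of good centers.} Put
\[
E=e^{-H}\sum_{n\ge0}\frac{H^n}{n!}|\nabla^nf|^* .
\]
By Lemma~\ref{l:bern}, each of the functions $E$, $|\nabla f|^*$ and $(\Delta f)^*$ has norm at most $\|f^*\|_2$. The set where a given one of them exceeds $2f^*$ therefore carries at most a quarter of $\int_X(f^*)^2$. Let $\Omega$ be the Borel set where all three are at most $2f^*$. Then
\begin{equation}\label{omega}
\int_\Omega(f^*)^2\ge\frac14\|f^*\|_2^2\ge\frac14\|f\|_2^2 .
\end{equation}

\noindent{\bf Step 2: Contact points.} On the open set $\{f\ne0\}$ define
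\[
v=\nabla\log|f|,\qquad\Psi(y)=y-sv(y).
\]
If $X$ is a torus, $\Psi$ commutes with translation by the periods, so in both cases it is a smooth map into $X$. Suppose that the maximum defining $f^*(x)$ is attained at $y$. Then $f(y)\neq0$, and $y$ maximizes $\log|f|-|\cdot-x|^2/(2s)$. The first and second order conditions say that $x=\Psi(y)$ and that the symmetric matrix
\[
\Psi'(y)=I-s\nabla^2\log|f|(y)
\]
is positive semidefinite. Consequently the Borel set
\[
C=\big\{y:\ f(y)\ne0,\ \Psi(y)\in\Omega,\ f^*(\Psi(y))=|f(y)|e^{-s|v(y)|^2/2}\big\}
\]
satisfies $\Psi(C)=\Omega$, and $\Psi'$ is positive semidefinite on $C$.

Let $y\in C$, $x=\Psi(y)$ and $v=v(y)$. For bounded continuous $g$ and $a\in\R^d$, definition~\eqref{star} gives
\begin{equation}\label{growth}
|g(y+a)|\le g^*(x)\,e^{|sv+a|^2/(2s)}=\frac{g^*(x)}{f^*(x)}\,|f(y)|\,e^{v\cdot a+|a|^2/(2s)} .
\end{equation}
We take $a=0$, with $g=|\nabla f|$ and with $g=\Delta f$. Since $x\in\Omega$, we obtain
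\begin{equation}\label{small}
|v|\le2,\qquad|\Delta f(y)|\le2|f(y)| .
\end{equation}

\noindent{\bf Step 3: $f$ stays large near a contact point.} Keep $y$, $x$ and $v$ as above, fix a unit vector $u\in\R^d$, and let
\[
G(z)=\frac{f(y+zu)}{f(y)}\,e^{-(v\cdot u)z-z^2/(2s)} .
\]
This function is entire and real on $\R$, and $G(0)=1$. The Gaussian factor makes it tend to $0$ in the strip $|\operatorname{Im}z|\le H$. By~\eqref{growth} with $g=f$ we have $|G|\le1$ on $\R$. Taylor's formula and~\eqref{growth} with $g=|\nabla^nf|$ give, for real $\tau$,
\[
|f(y+(\tau\pm iH)u)|\le\sum_{n\ge0}\frac{H^n}{n!}|\nabla^nf(y+\tau u)|
\le e^H\frac{E(x)}{f^*(x)}\,|f(y)|\,e^{(v\cdot u)\tau+\tau^2/(2s)} .
\]
Hence $|G(\tau\pm iH)|\le2e^{H+H^2/(2s)}$. By~\eqref{par}, Lemma~\ref{l:strip} applies and shows that $G(\tau)\ge\cos(\omega\rho)\ge\eps^2$ for $0\le\tau\le\rho$. Since $u$ is arbitrary and $|v|\le2$, we conclude that
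\begin{equation}\label{ball}
\min_{|h|\le\rho}|f(y+h)|\ge e^{-2\rho}\eps^2|f(y)|\qquad\text{for all }y\in C .
\end{equation}

\noindent{\bf Step 4: The energy on the contact set.} We have $\Delta\log|f|=\Delta f/f-|v|^2$. By~\eqref{small}, the trace of $\Psi'$ on $C$ is thus at most $d+2s+s|v|^2$. The eigenvalues are nonnegative, so the inequality of arithmetic and geometric means yields
\[
0\le\det\Psi'\le\Big(1+\frac{2s+s|v|^2}{d}\Big)^d\le\Big(1+\frac{2s}d\Big)^de^{s|v|^2}\qquad\text{on }C .
\]
Since $\Psi$ maps $C$ onto $\Omega$, the area formula gives
\begin{equation}\label{abp}
\int_\Omega(f^*)^2\le\int_C(f^*\circ\Psi)^2\det\Psi'
=\int_Cf^2e^{-s|v|^2}\det\Psi'\le\Big(1+\frac{2s}d\Big)^d\int_Cf^2 .
\end{equation}
From~\eqref{ball}, \eqref{abp} and~\eqref{omega} we get
\[
\int_X\min_{|h|\le\rho}f(y+h)^2\,dy\ge e^{-4\rho}\eps^4\int_Cf^2
\ge\frac14e^{-4\rho}\eps^4\Big(1+\frac{2s}d\Big)^{-d}\|f\|_2^2 .
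\]
The constant on the right is $a_d(\theta)$.
\end{proof}

\rem The product form of the spectrum is used only in Lemma~\ref{l:bern}, where the bounds for the single coordinates add up to exactly $|\sigma|^2$. We do not know whether a dimension-free lower bound holds for all $\theta<1$ if the spectrum is only assumed to lie in the ball of radius $|\sigma|$. The proof of Theorem~\ref{th:main}(ii) needs only~\eqref{basic}, so~\eqref{second} does hold for the span of all $\phi_k$ with $|k|\le|M|$.

\section{Other norms and weighted Fourier frames}\label{s:four}

Gaps in several variables are often measured in the maximum norm. A rescaling of the axes covers this norm and all $\ell^q$-norms $|\cdot|_q$ with $q\ge2$. We write $q'$ for the conjugate exponent.

\begin{theorem}\label{th:q}
Let $2\le q\le\infty$, $0<\theta<1$ and $\rho|\sigma|_{q'}=\pi\theta/2$.

\noindent(i) The inequalities~\eqref{key} hold with the minimum and maximum taken over $|h|_q\le\rho$. Consequently~\eqref{main} holds if~\eqref{adm} is satisfied in the $\ell^q$-norm and $\theta=\delta|M|_{q'}<1$.

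\noindent(ii) Let $\{U_j\}$ be a countable measurable partition of $\R^d$, and let $x_j$ be points with $|x-x_j|_q\le\rho$ for $x\in U_j$. Then every complex-valued $f\in L^2(\R^d)$ with spectrum in $\prod_l[-\sigma_l,\sigma_l]$ satisfies
\[
a_d(\theta)\|f\|_2^2\le\sum_j\operatorname{vol}(U_j)|f(x_j)|^2\le e^{\pi\theta}\|f\|_2^2 .
\]
\end{theorem}

\begin{proof}
(i) Multiply the $l$-th coordinate by $\sigma_l^{1-q'/2}$. The new bandwidths are $\tilde\sigma_l=\sigma_l^{q'/2}$, so $|\tilde\sigma|=|\sigma|_{q'}^{q'/2}$. Since $\frac12-\frac1q=(1-q'/2)/q'$, H\"older's inequality shows that the image $\tilde h$ of a vector $h$ satisfies $|\tilde h|\le|h|_q|\sigma|_{q'}^{1-q'/2}$. Hence the $\ell^q$-ball of radius $\rho$ is mapped into the Euclidean ball $|\tilde h||\tilde\sigma|\le\pi\theta/2$, and Theorem~\ref{th:key} applies. The bound on $\kappa(A)$ follows as before.

(ii) The real and imaginary parts of $f$ belong to $\B(\R^d)$. Apply (i) to each of them and add.
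\end{proof}

For box spectra and $q=2$, part (ii) extends the range of dimension-free weighted frame bounds from $\rho|\sigma|<\log2$ in~\cite{AGH} to $\rho|\sigma|<\pi/2$.

\rem For general admissible weights some restriction on $q$ is necessary. Let $1\le q<3/2$, $0<\theta<1$, $M=(1,\dots,1)$ and $\rho=\delta/2=\frac\theta2d^{-1/q'}$. The polynomial $p=\phi_M$ vanishes on the planes $x^{(l)}=\frac12$. Let $U$ be the set of $x\in Q$ with $|x^{(l)}-\frac12|\ge\rho/2$ for all $l$, and cut $Q$ into small cubes. To a cube contained in $U$ we assign its center. To every other cube we assign a zero of $p$ within $\ell^q$-distance $\rho$ of all its points, merging cubes that receive the same zero. As the cubes shrink, $\sum_jw_jp(x_j)^2$ tends to
\[
\int_Up^2=\Big(1-\int_{-\rho/2}^{\rho/2}2\sin^2(\pi\tau)\,d\tau\Big)^d
\le\Big(1-\frac23\rho^3\Big)^d\le\exp\Big(-\frac{\theta^3}{12}\,d^{1-3/q'}\Big).
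\]
The constant polynomial shows that the largest eigenvalue of $A$ is at least $1$. Since $q'>3$, no dimension-free bound is possible. We leave the range $3/2\le q<2$ open.

\section{Sharpness: An example with plane waves}\label{s:five}

Beurling's condition is sharp because a plane wave vanishes on a family of parallel planes, see~\cite[Proposition~1]{OU}. Oblique plane waves do not belong to $\PM$, so we localize them inside the cube and then symmetrize.

\begin{theorem}\label{th:sharp}
Fix $d$, a vector $\mu$ of $d$ positive integers, and $0<\eta<\theta\le1$. For $M=m\mu$ and all large $m$ there are finite sampling sets in $Q$ with $\delta|M|\le\theta$, where $\delta$ is given by~\eqref{gap}, such that for every choice of positive weights
\[
\liminf_{m\to\infty}\kappa(A)\ge\tan^2(\pi\eta/2).
\]
In particular, the condition $\delta|M|\le1$ does not bound $\kappa(A)$ in any dimension.
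\end{theorem}

\begin{proof}
Let $n=\lfloor\sqrt m\rfloor$, $L=M-(n,\dots,n)$ and
\[
W(x)=\prod_{l=1}^d\Big(\frac{1+\sin(\pi x^{(l)})}2\Big)^n .
\]
On $[-1,1]^d$ we have $0\le W\le2^{-n}$ outside the interior of $Q$. Put $f_1=W\cos(\pi L\cdot x)$ and $f_2=W\sin(\pi L\cdot x)$. Summing $f_1$ and $f_2$ over all sign changes of the variables gives $p_1,p_2\in\PM$. On $Q$ they differ from $f_1,f_2$ by $O(2^{-n})$. Here and below the implied constants depend only on $d$ and $\eta$.

For large $m$ we have $L_1>n$, so $W^2$ is orthogonal to $\cos(2\pi L\cdot x)$ on $[-1,1]^d$. On this cube $f_1$ and $f_2$ therefore have the same norm $\nu$, and
\[
\nu^2=\frac12\int_{[-1,1]^d}W^2=\frac12\Big(2^{1-4n}\binom{4n}{2n}\Big)^d\ge(4n+1)^{-d}.
\]
Thus the norms of $p_1$ and $p_2$ in $L^2(Q)$ are both $\nu+O(2^{-n})$, and $2^{-n}/\nu\to0$.

Now let
\[
Z=\partial Q\cup\{x\in Q:\ |\cos(\pi L\cdot x)|\le\cos(\pi\eta/2)\}.
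\]
From any point of $Q$ we reach $Z$ by moving a distance of at most $\eta/(2|L|)$ parallel to $L$. Since $|L|/|M|\to1$ and $\eta<\theta$, for large $m$ a sufficiently fine finite subset of $Z$ has $\delta|M|\le\theta$. We take it as the sampling set. On $Z$ we have
\[
|p_1|\le\cot(\pi\eta/2)\,|p_2|+O(2^{-n}).
\]
We apply~\eqref{form} to $p_1$, $p_2$ and the constant $1$. For the extreme eigenvalues of $A$ this gives
\[
\sqrt{\lambda_{\min}}\,\|p_1\|_2\le\sqrt{\lambda_{\max}}\,\big(\cot(\pi\eta/2)\|p_2\|_2+O(2^{-n})\big).
\]
Dividing by $\nu\sqrt{\lambda_{\max}}$ and letting $m\to\infty$ proves the first claim. For the second, take $\theta=1$ and let $\eta\to1$.
\end{proof}

For $\theta<1$ the worst condition number is therefore at least $\tan^2(\pi\theta/2)$, which behaves like $4\pi^{-2}(1-\theta)^{-2}$ as $\theta\to1$. For $d=1$ the bound~\eqref{oned} matches this in the limit up to a factor smaller than $2.14$. For $d\ge2$, Theorems~\ref{th:main} and~\ref{th:sharp} determine the threshold but not the rate of growth. We do not know whether the exponential in~\eqref{main} can be replaced by a power of $1/(1-\theta)$ uniformly in $d$.

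\end{document}
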